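# Faster rates for conditional quantiles of time series from lags that do not enter the quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a conditional quantile of $Y_t$ given the whole past, when this quantile is an $s$-smooth function of $d$ covariates. Variables that do not enter the quantile can improve the classical rate $n^{-s/(2s+d)}$ by a power of $n$, and we determine this power. We assume geometric mixing and density bounds for the design and the standardized innovations. The scale of the innovations is an unknown $b$-Hölder function of $k$ observed past variables, and it falls below $u$ with probability at least of order $u^a$, given the covariates. For $1<a<2$, $0<b\le1$ and $ab\le k$, the minimax rate is $n^{-\gamma}$ up to logarithmic factors, where
$$\gamma=\min\Big\{\frac{s}{as+d},\ \frac{s}{2s+d}\Big(1+\frac{(2-a)b}{k}\Big)\Big\}.$$
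The lower bound holds for pure autoregressions, and also for series whose covariate-response pairs form an i.i.d. Gaussian regression. The upper bound is attained by a confidence band that uses neither $a$ nor $b$. A two-point bound shows that the exponent $s/(s+d)$ cannot be exceeded under bounded densities, and $\gamma$ comes arbitrarily close to it.

Keywords: conditional quantile, minimax lower bound, quantile autoregression, scale function, sign test, uniform consistency

## 1 Introduction

Let $\{(Y_t,X_t),\,t\in\mathbb Z\}$ be a stationary time series and $\{\mathcal F_t\}$ a filtration. The response $Y_t\in\mathbb R$ is $\mathcal F_t$-measurable, and the covariate $X_t\in\mathbb R^d$ is known at time $t-1$. For fixed $0<\theta<1$, we work in the model of Franke, Mwita and Wang (2013),
$$Y_t=\mu(X_t)+Z_t,\qquad P(Z_t\le0\mid\mathcal F_{t-1})=\theta. \tag{1.1}$$
The choice $X_t=(Y_{t-1},\dots,Y_{t-d})$ gives a quantile autoregression. These authors estimate $\mu$ by inverting a kernel estimate of the distribution function of $Y_t$ given $X_t$. Their pointwise rate is $n^{-2/(4+d)}$, and their uniform bound is no faster. For i.i.d. Gaussian regression with two derivatives, this rate is optimal (Stone, 1980).

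Model (1.1), however, conditions on the whole past and ties only one quantile to $X_t$. The spread of $Z_t$ may depend on other past variables $W_t\in\mathbb R^k$, as in
$$Y_t=\mu(X_t)+\sigma(W_t)e_t. \tag{1.2}$$
Moreover, the signs of the $Z_t$ keep their distribution on every subsample that is selected from the past. We ask how much can be gained by selecting the times at which the scale is small.

A rough calculation indicates where to look. Suppose that $P(\sigma(W_t)\le u)$ is of order $u^a$. The density of $Z_t$ at zero involves $E\sigma^{-1}$, which is finite for $a>1$. The information about $\mu$, given $W_t$, involves $E\sigma^{-2}$, which is infinite for $a<2$. For $1<a<2$, the pairs $(X_t,Y_t)$ may therefore look entirely regular although a faster rate is available. But $\sigma$ is unknown. Locating its small values requires accurate residuals, and these require an accurate estimate of $\mu$.

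We show that this circularity costs only logarithmic factors, whereas the dimension of $W_t$ can cost a power of $n$. Under the assumptions of Section 2, with $1<a<2$ and $ab\le k$, the optimal exponent is
$$\gamma=\min\Big\{\frac{s}{as+d},\ \frac{s}{2s+d}\Big(1+\frac{(2-a)b}{k}\Big)\Big\}, \tag{1.3}$$
where $s$ and $b\le1$ are the Hölder exponents of $\mu$ and $\sigma$. For $s=2$, every exponent strictly between $2/(4+d)$ and $2/(2+d)$ occurs. It does so already for processes that satisfy the conditions of Franke, Mwita and Wang in the interior of the design region. In particular, for $d=1$ their rate $n^{-2/5}$ can be improved beyond $n^{-1/2}$.

The closest earlier work concerns weighting for efficiency. Newey and Powell (1990) and Komunjer and Vuong (2010) treat parametric quantile models. For nonparametric mean regression, Efromovich (2013) finds the sharp constant when the scale depends on an auxiliary variable, and Linton and Xiao (2019) reduce the variance by weighting for dynamic heteroscedasticity. These results improve constants at the classical rates. To our knowledge, the optimal rate for an unknown scale function that approaches zero has not been determined before.

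Section 2 defines the estimate and states the results. Section 3 constructs the processes behind the lower bound, and Section 4 treats an AR-ARCH model. The proofs are in the appendix.

## 2 Asymptotic behaviour of quantile estimates based on a longer past

We observe $(Y_t,X_t,W_t)$, $t=1,\dots,n$, where $W_t$ is $\mathcal F_{t-1}$-measurable and may share coordinates with $X_t$. We estimate $\mu$ on $Q=[0,1]^d$ and impose conditions on $W_t$ only within $[0,1]^k$. Other cubes reduce to these by rescaling.

Distances are taken in the maximum norm, $|A|$ is the Lebesgue measure of $A$, and $\|\cdot\|$ is the supremum norm on $Q$. For $s>0$ and $L\ge2$, let $\Sigma(s,L)$ consist of the functions on $Q$ whose derivatives up to order $i=\lceil s\rceil-1$ are bounded by $L$, with those of order $i$ being $(s-i)$-Hölder with constant $L$. Where they exist, $g$ is the density of $X_t$ and $f_x$ is the density of $Y_t$ given $X_t=x$.

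Put
$$J=\lceil\log_2n\rceil,\qquad \mathcal D=\{1,2^{-1},\dots,2^{-J}\},\qquad \Lambda=(d+4)\log n,\qquad \bar n=\frac{n}{(\log n)^5}.$$
Take consecutive blocks $I_0,\dots,I_J$ of $n_1=\lfloor n/(J+1)\rfloor$ times each. Starting from $\mathcal S_0=\Sigma(s,L)$, we construct decreasing sets of functions $\mathcal S_j$. Let $\widehat\mu_j$ be the average of the upper and lower envelopes of $\mathcal S_j$, or zero if $\mathcal S_j$ is empty. Stage $j=1,\dots,J$ has two steps.

*Selection.* For $\ell,r\in\mathcal D$, partition $[0,1]^k$ into dyadic cubes of side $\ell$, called cells. For each cell, consider the times $t\in I_0$ with $X_t\in Q$ and $W_t$ in the cell. Keep the cell if there is such a time and at least a fraction $1/L$ of these times satisfy
$$|Y_t-\widehat\mu_{j-1}(X_t)|\le3r.$$
Let $A_j(\ell,r)$ be the union of the kept cells. Let $\mathcal A_j$ consist of all these sets together with $[0,1]^k$ and $\mathbb R^k$.

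*Sign tests.* For $A\in\mathcal A_j$ and a dyadic cube $B\subset Q$ with side in $\mathcal D$, put
$$T=\{t\in I_j:X_t\in B,\ W_t\in A\},\qquad N=\#T.$$
Let $\mathcal S_j$ consist of those $\nu\in\mathcal S_{j-1}$ for which, for all such $A$ and $B$,
$$\begin{aligned}
\#\{t\in T:Y_t<\nu(X_t)\}&\le\theta N+\sqrt{N\Lambda},\\
\#\{t\in T:Y_t\le\nu(X_t)\}&\ge\theta N-\sqrt{N\Lambda}.
\end{aligned} \tag{2.1}$$

The constraints are closed, so the $\mathcal S_j$ are compact and their envelopes are measurable. Our estimate is $\widehat\mu=\widehat\mu_J$, and the envelopes of $\mathcal S_J$ form the band. We say that the band *has accuracy $\delta$* if $\mu\in\mathcal S_J$ and $\|\nu-\mu\|\le\delta$ for all $\nu\in\mathcal S_J$. In that case $\|\widehat\mu-\mu\|\le\delta$, and the band has width at most $2\delta$.

The first result needs no assumption on the scale.

**(D1)** Model (1.1) holds with $\mu\in\Sigma(s,L)$ on $Q$.

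**(D2)** $\{(Y_t,X_t,W_t)\}$ is stationary and $\alpha$-mixing, with $\alpha(i)\le e^{-i/L}$ for $i\ge1$.

**Theorem 2.1.** *(i) Under (D1), $P(\mu\in\mathcal S_J)\ge1-n^{-2}$ for all $n\ge4$.*

*(ii) Assume also (D2), and that for $x\in Q$ we have $1/L\le g(x)\le L$ and $f_x(y)\ge1/L$ whenever $|y-\mu(x)|\le1/L$. Then, for large $n$, the band has accuracy $\bar n^{-s/(2s+d)}$ with probability at least $1-n^{-2}$.*

For faster rates we add the following conditions.

**(E1)** There is a function $\sigma:[0,1]^k\to[0,1]$ with $|\sigma(w)-\sigma(w')|\le L|w-w'|^b$, where $0<b\le1$, such that the following holds almost surely on $\{X_t\in Q,\,W_t\in[0,1]^k\}$. We have $\sigma(W_t)>0$, and $e_t=Z_t/\sigma(W_t)$ has a conditional density given $\mathcal F_{t-1}$ that is at most $L$ everywhere and at least $1/L$ on $[-1,1]$.

**(E2)** $P(X_t\in Q,\ W_t\in A)\ge|A|/L$ for all Borel sets $A\subset[0,1]^k$.

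The $e_t$ need not be independent or have moments. The frequency of small scales is measured by
$$G(u)=\inf_B\frac{P\big(X_t\in B,\ W_t\in[0,1]^k,\ \sigma(W_t)\le u\big)}{|B|},$$
where $B$ ranges over the cubes in $Q$.

**Theorem 2.2.** *Assume (D1), (D2), (E1) and (E2), and let $n\ge n_0(d,k,s,b,L)$. Suppose that $0<\delta\le r\le1$ satisfy*
$$r\ge\bar n^{-b/k},\qquad \bar n\,\delta^{2+d/s}\,G(r)\ge r^2. \tag{2.2}$$
*Then the band has accuracy $\delta$ with probability at least $1-n^{-2}$.*

For $1<a<2$, let $\mathcal P$ be the class of processes that satisfy these four assumptions and have $G(u)\ge u^a/L$ for $0<u\le1$.

**Corollary 2.1.** *For large $n$ and every process in $\mathcal P$, the band has accuracy $L\bar n^{-\gamma}$ with probability at least $1-n^{-2}$, where $\gamma$ is given by (1.3). In particular,*
$$\|\widehat\mu-\mu\|=O\big(\{(\log n)^5/n\}^{\gamma}\big)\quad a.s.$$

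The lower bound holds on each of two small parts of $\mathcal P$.

- In $\mathcal P_R$, the triples $(Y_t,X_t,W_t)$ are i.i.d., $X_t$ is uniform on $Q$, and $Z_t$ is normal with variance one and independent of $X_t$.
- In $\mathcal P_A$, the filtration is generated by $\{Y_t\}$, and
$$X_t=(Y_{t-1},\dots,Y_{t-d}),\qquad W_t=(Y_{t-d-1}-1,\dots,Y_{t-d-k}-1).$$
 Moreover, $g$ is constant on $Q$, and $Z_t$ given $X_t=x\in Q$ has the fixed smooth, compactly supported density specified in Section 3.

**Theorem 2.3.** *Let $1<a<2$, $0<b\le1$, $ab\le k$ and $L\ge L_0(\theta,d,k,s,a,b)$. There is $c>0$ such that, for all large $n$, every $x_0\in Q$ and every estimate $\widetilde\mu$,*
$$\sup_{P\in\mathcal P_R}P\big(|\widetilde\mu(x_0)-\mu(x_0)|\ge c\,n^{-\gamma}\big)\ge\frac14 .$$
*The same holds with $\mathcal P_A$ in place of $\mathcal P_R$.*

Thus $\gamma$ is the minimax exponent on $\mathcal P$, $\mathcal P_R$ and $\mathcal P_A$, for both pointwise and uniform loss. On $\mathcal P_R$, an estimate that uses only the pairs $(X_t,Y_t)$ faces an ordinary Gaussian regression. By Stone (1980), it cannot improve on the exponent $s/(2s+d)$.

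The first term of (1.3) is the minimum exactly when $k/b\le a+d/s$. It is attainable for every $k$ if $\sigma$ is known, since the proof of Theorem 2.2 then applies to the true sets $\{\sigma\le r\}$ without the first condition in (2.2). The second term is therefore the cost of learning $\sigma$. It tends to the classical exponent as $k\to\infty$, as Table 1 illustrates.

| $k$ | 1 | 2 | 3 | 6 | $\to\infty$ |
|---|---|---|---|---|---|
| $\gamma$ | $4/7$ | 0.52 | 0.48 | 0.44 | 0.40 |

Table 1: The optimal exponent for $s=2$, $d=1$, $a=5/4$, $b=4/5$.

For $k=1$ and $b=1/a$ we have $\gamma=s/(as+d)$, which approaches $s/(s+d)$ as $a\downarrow1$. The last result shows that this is the limit at every process with bounded densities, whatever its dependence on the past.

**Theorem 2.4.** *Let a stationary process satisfy (D1) with $\mu\in\Sigma(s,L/2)$, and let $g(x)\le L$ and $f_x\le L$ for $x\in Q$. For $x_0\in Q$ and large $n$, there are responses $Y_t'=R(X_t,Y_t)$, with $1/2\le\partial R/\partial y\le3/2$, that satisfy (D1) for the same covariates and filtration and have the following property. Under one of the two processes, any given estimate has error at least $c\,n^{-s/(s+d)}$ at $x_0$ with probability at least $1/4$. Here $c>0$ depends only on $d,s,L$.*

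The second process is stationary, mixes at least as fast as the first, and has conditional density at most $2L$ on $Q$. Its covariates are unchanged, so it need not be an autoregression when the first process is one.

Exponents of the form $s/(as+1)$ are familiar from regression with one-sided errors; see Jirak, Meister and Reiß (2014). There the irregularity is visible in the error distribution, whereas in $\mathcal P_R$ that distribution is exactly normal. Faster estimation from a few precise observations is also known for a common mean with unequal, unknown variances (Liang and Yuan, 2020; Devroye et al., 2023).

Several tools come from earlier work. Bands obtained by inverting multiscale sign tests are used by Dümbgen and Johns (2004), and sign-based inference under a conditional median restriction by Coudin and Dufour (2009). The lower bound uses random Cantor sets in the manner of Mandelbrot (1974). It also averages a nuisance function at isolated design points, as Robins et al. (2009) and Shen et al. (2020) do for other problems.

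We do not determine the exact logarithmic factor or study the computation of the band. The procedure takes $s$ and $L$ as known.

## 3 Least favourable processes

We construct innovations that have very small scale on a random set, but have a smooth density wherever this set has not been located.

Let $p$ be one of the following densities, each with $\theta$-quantile zero. For $\mathcal P_R$, it is a shifted standard normal density. For $\mathcal P_A$, it is the square of a smooth function that is positive on $(-4,4)$ and vanishes elsewhere. Both have finite Fisher information, and both satisfy
$$p(\kappa z)\le C_p\,p(z)\qquad\text{for all } z\in\mathbb R,\ \kappa\ge2,$$
with some $C_p\ge1$.

Choose a large real number $M$ such that $m=M^{k-ab}$ is an integer. This is possible because $ab\le k$. Put
$$K=\lfloor M-2\rfloor^k,\qquad \kappa=M^b,\qquad \pi=m/K.$$
As $a>1$, we have $\pi\kappa\to0$ when $M\to\infty$. We fix $M$ so that $\kappa\ge2$ and $\pi\kappa C_p\le1/2$. Then
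$$q(z)=\frac{p(z)-\pi\kappa\,p(\kappa z)}{1-\pi}$$
is a density with $\theta$-quantile zero, and $p/2\le q\le2p$. Its Fisher information is finite, because $q'(z)^2/q(z)$ is bounded by a multiple of $p'(z)^2/p(z)+p'(\kappa z)^2/p(\kappa z)$, with $0/0=0$. With $p_j(z)=\kappa^jp(\kappa^jz)$ and $q_j(z)=\kappa^jq(\kappa^jz)$, we have
$$p_j=\pi p_{j+1}+(1-\pi)q_j. \tag{3.1}$$

Inside a cube of side $\ell$, place $K$ disjoint cubes of side $\ell/M$, its *children*, at distance at least $\ell/M$ from its boundary. Starting from $[0,1]^k$ and iterating gives the cubes of generations $j=0,1,2,\dots$

Each cube independently *marks* $m$ of its children, chosen uniformly at random. Let $\omega$ denote all the marks. The cube $[0,1]^k$ is *alive*, and so is every marked child of an alive cube. Let $\tau(w)$ be the last generation in which $w$ lies in an alive cube. For every $\omega$,
$$|\{w:\tau(w)\ge j\}|=(mM^{-k})^j=\kappa^{-aj}. \tag{3.2}$$
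Define
$$f^\omega(\cdot\mid w)=\begin{cases}q_{\tau(w)}&\text{if $w$ lies in an unmarked child of its last alive cube,}\\ p_{\tau(w)}&\text{if $w$ lies in no child of that cube.}\end{cases}$$
On the null set $\{\tau=\infty\}$ we use $p$.

*The regression.* Let the $(X_t,W_t)$ be i.i.d. uniform on $Q\times[0,1]^k$. Draw the $Z_t$ independently from $f^\omega(\cdot\mid W_t)$, and put $Y_t=\mu(X_t)+Z_t$.

*The autoregression.* Let $X_t,W_t$ be as in $\mathcal P_A$, and let the $U_t$ be i.i.d. uniform on $(0,2)$. Suppose that $-7\le\mu\le-5$ on $Q$, and put $\mu=2\theta$ outside $Q$. If $X_t\notin Q$, put $Y_t=U_t$. If $X_t\in Q$, call $t$ a *response time* and put $Y_t=\mu(X_t)+Z_t$. Here $Z_t$ is drawn from $f^\omega(\cdot\mid W_t)$ if $W_t\in[0,1]^k$, and from $p$ otherwise. The value $Y_t$ at a response time is always negative.

**Lemma 3.1.** *(i) Fix $w$ in an alive cube of generation $j$. The average of $f^\omega(\cdot\mid w)$ over the marks chosen by this cube and its descendants is $p_j$.*

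*(ii) For every $\omega$, the average of $f^\omega(\cdot\mid w)$ over $w\in[0,1]^k$ is $p$.*

*(iii) If $L$ is large and $\mu\in\Sigma(s,L)$, then for every $\omega$ the regression belongs to $\mathcal P_R$, and the autoregression has a stationary version in $\mathcal P_A$.*

For smooth $\mu$, the regression has the i.i.d. pairs and the conditional density $p(y-\mu(x))$ of a standard model. It therefore satisfies the smoothness, density and mixing conditions of Franke, Mwita and Wang in the interior of $Q$.

## 4 Application

The faster rate also occurs in a simple AR-ARCH model. For $1<a<2$, let
$$Y_t=\mu(Y_{t-1})+\min\{1,|Y_{t-2}-3|\}^{1/a}\,e_t,$$
where $|\mu|\le1$ on $\mathbb R$ and $\mu\in\Sigma(s,L)$ on $[0,1]$. The $e_t$ are i.i.d. with $\theta$-quantile zero and a bounded, continuous, positive density. Shifted Student and Cauchy laws are allowed.

From any state, two consecutive innovations in $[-1,1]$ put two consecutive values in $[-2,2]$. The following two values then have scale one, so their joint density is bounded below on $[-4,4]^2$. This is a Doeblin condition for the chain of consecutive pairs. It gives a stationary solution satisfying (D2), whose pair distribution dominates a multiple of Lebesgue measure on $[-4,4]^2$. Almost surely $Y_t\ne3$, since $Y_t$ either has a conditional density or lies in $[-1,1]$.

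Take $X_t=Y_{t-1}$, $W_t=Y_{t-2}-3$ and $\sigma(w)=w^{1/a}$. After enlarging $L$, the process belongs to $\mathcal P$ with $d=k=1$ and $b=1/a$. Corollary 2.1 gives
$$\|\widehat\mu-\mu\|=O\big(\{(\log n)^5/n\}^{s/(as+1)}\big)\quad a.s.$$
For $s=2$ and $a<3/2$, this is $o(n^{-1/2})$. The estimate is given neither $a$ nor the form of the scale function.

## A Appendix

The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line.

### A.1 Auxiliary results

**Lemma A.1.** *Let $T\subset\{1,\dots,n\}$ be a random set with $\{t\in T\}\in\mathcal F_{t-1}$, and let $N=\#T$. Let $\xi_t\in\{0,1\}$ be $\mathcal F_t$-measurable. Except with probability $2n^{-2d-7}$,*
$$\Big|\sum_{t\in T}\big(\xi_t-E[\xi_t\mid\mathcal F_{t-1}]\big)\Big|\le\sqrt{N\Lambda}. \tag{A.1}$$

**Proof.** For fixed $i\le n$, stop the sum after $i$ selected times. This gives a martingale with at most $i$ predictably selected increments, each of conditional range one. By the Azuma–Hoeffding inequality, it exceeds $\sqrt{i\Lambda}$ in absolute value with probability at most $2e^{-2\Lambda}=2n^{-2d-8}$. Sum over $i$. $\square$

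**Lemma A.2.** *Assume (D2). Let an event defined by $(Y_t,X_t,W_t)$ have probability $\rho$, where $n_1\rho\ge c(\log n)^4$. Except with probability $\exp\{-c'(\log n)^2\}$, it occurs between $n_1\rho/2$ and $3n_1\rho/2$ times in a given block.*

**Proof.** We use Theorem 2 of Merlevède, Peligrad and Rio (2009). For centred stationary variables $\zeta_t$ with $|\zeta_t|\le1$ and the mixing rate in (D2), it states that
$$P\Big(\Big|\sum_{t=1}^{n_1}\zeta_t\Big|\ge x\Big)\le\exp\Big(-\frac{c\,x^2}{n_1v^2+1+x(\log n_1)^2}\Big),$$
where $v^2=\operatorname{var}\zeta_0+2\sum_{i\ge1}|\operatorname{cov}(\zeta_0,\zeta_i)|$ and $c$ depends only on $L$. For the centred indicators,
$$v^2\le\rho+2\sum_{i\ge1}\min(\rho,e^{-i/L})\le C\rho\log n.$$
Take $x=n_1\rho/2$. $\square$

**Lemma A.3.** *There is $c_1\in(0,1]$ with the following property. For $0<\epsilon\le1$, let $h(\epsilon)$ be the largest power of $1/2$ not exceeding $c_1\epsilon^{1/s}$. If $\nu,\mu\in\Sigma(s,L)$ and $\|\nu-\mu\|\ge\epsilon$, then on some dyadic cube of side $h(\epsilon)$ either $\nu-\mu\ge\epsilon/2$ throughout or $\nu-\mu\le-\epsilon/2$ throughout.*

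**Proof.** Let $u=\nu-\mu$ and $\Delta=\|u\|=|u(x^*)|$, and put $h_0=(\Delta/2L)^{1/s}\le1$. Choose a cube in $Q$ of side $h_0$ that contains all points of $Q$ within distance $h_0/2$ of $x^*$.

The Taylor polynomial of $u$ at $x^*$ differs from $u$ by at most $C|x-x^*|^s$, so it is bounded by $C\Delta$ on this cube. By equivalence of norms on polynomials, its Lipschitz constant there is at most $C\Delta/h_0$. Hence
$$|u(x)-u(x^*)|\le C\Delta(v+v^s),\qquad v=|x-x^*|/h_0\le1/2.$$
This is at most $\Delta/2$ when $v\le c$. Take the dyadic cube containing $x^*$. $\square$

### A.2 Proofs of the upper bounds

**Proof of Theorem 2.1.** (i) The sets in $\mathcal A_j$ depend only on blocks before $I_j$, so Lemma A.1 applies to every $T$ used in (2.1). For $n\ge4$, there are at most $n$ stages, $2n^2$ sets per stage and $2n^{2d}$ cubes. Thus (A.1) holds for all of them, with $\xi_t=1\{Z_t\le0\}$, except with probability $8n^{-4}\le n^{-2}$. On this event $\mu$ satisfies (2.1).

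(ii) Let $\epsilon=\bar n^{-s/(2s+d)}$ and $h=h(\epsilon)$. For large $n$, we have $h\in\mathcal D$ and $n_1h^d\epsilon^2\ge c(\log n)^4$. Use the first stage with $A=\mathbb R^k$.

By Lemma A.2, the following holds for all dyadic cubes of side $h$, except with probability $o(n^{-2})$. We have $N\le Cn_1h^d$, and each of the events $\{0<Z_t<\epsilon/2\}$ and $\{-\epsilon/2<Z_t\le0\}$ occurs at least $cn_1h^d\epsilon$ times in $T$. The latter number exceeds $2\sqrt{N\Lambda}$ for large $n$. On the event in (i), any $\nu$ with $\|\nu-\mu\|\ge\epsilon$ therefore violates (2.1) on the cube given by Lemma A.3. $\square$

**Proof of Theorem 2.2.** Put $r_j=2^{1-j}$, and define $j_*$ by $r\le r_{j_*}<2r$. By (2.2), $j_*\le J$ for large $n$. Let $\epsilon_j=r_{j+1}$ for $j<j_*$, and let $\epsilon_{j_*}=\delta$.

Since $G$ is nondecreasing and (2.2) implies $\bar n\delta^{d/s}G(r)\ge1$, we have
$$\epsilon_j\le r_j,\qquad \bar n\,\epsilon_j^{d/s}\,G(r_j)\ge\tfrac14(r_j/\epsilon_j)^2,\qquad j\le j_*. \tag{A.2}$$
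Let $h_j=h(\epsilon_j)$, and let $\ell$ be the largest power of $1/2$ with $L\ell^b\le r$. Then $h_j^d\ge c/\bar n$ because $G\le1$, and $\ell^k\ge c/\bar n$ by (2.2). Hence $h_j,\ell\in\mathcal D$ for large $n$.

*A good event.* Note that $n_1\ge c\bar n(\log n)^4$. By Lemmas A.1 and A.2, (E2) and (A.2), the following statements hold together with probability at least $1-n^{-2}$ for large $n$.

- (a) The event in the proof of Theorem 2.1(i) occurs.
- (b) For each $j\le j_*$ and each $T$ at stage $j$, (A.1) holds for the indicators of $\{Z_t<\epsilon_j/2\}$ and $\{Z_t\le-\epsilon_j/2\}$.
- (c) For each cell of side $\ell$, at least $c(\log n)^4$ times $t\in I_0$ have $X_t\in Q$ and $W_t$ in the cell. On these times, (A.1) holds for the indicators of $\{|Z_t|\le2r_j\}$ and $\{|Z_t|\le4r_j\}$, for all $j\le j_*$.
- (d) For each $j\le j_*$ and each dyadic cube $B$ of side $h_j$, at least $c(r_j/\epsilon_j)^2(\log n)^4$ times $t\in I_j$ have $X_t\in B$, $W_t\in[0,1]^k$ and $\sigma(W_t)\le r_j$.

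On this event, $\mu$ belongs to every $\mathcal S_j$. We prove by induction on $j\le j_*$ that $\|\nu-\mu\|\le\epsilon_j$ for all $\nu\in\mathcal S_j$. This gives the theorem, as $\mathcal S_J\subset\mathcal S_{j_*}$.

*Selection.* Put $K_0=16L^2+1$. We claim that some $A\in\mathcal A_j$ satisfies
$$\{\sigma\le r_j\}\subset A\subset\{\sigma\le K_0r_j\}. \tag{A.3}$$
For $j=1$, take $A=[0,1]^k$. For $j\ge2$, take $A=A_j(\ell,r_j)$. The induction hypothesis gives $\|\widehat\mu_{j-1}-\mu\|\le r_j$. Hence, when $X_t\in Q$,
$$1\{|Z_t|\le2r_j\}\le1\{|Y_t-\widehat\mu_{j-1}(X_t)|\le3r_j\}\le1\{|Z_t|\le4r_j\}.$$
The oscillation of $\sigma$ on a cell is at most $r\le r_j$.

If a cell meets $\{\sigma\le r_j\}$, then $\sigma\le2r_j$ on it. By (E1), the left indicator has conditional mean at least $2/L$. If a cell meets $\{\sigma>K_0r_j\}$, then $\sigma>16L^2r_j$ on it, and the right indicator has conditional mean at most $1/(2L)$.

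By (c), the observed fractions differ from the averages of these means by $O((\log n)^{-3/2})$. For large $n$, cells of the first kind are therefore kept and cells of the second kind are discarded. This proves (A.3).

*Rejection.* Let $\nu\in\Sigma(s,L)$ satisfy $\|\nu-\mu\|>\epsilon_j$, and let $B$ be the cube given by Lemma A.3. Consider the test with this $B$ and the set $A$ from (A.3). By (d), $N\ge c(r_j/\epsilon_j)^2(\log n)^4$. Thus
$$\eta=\frac{\epsilon_j}{2LK_0r_j}\qquad\text{satisfies}\qquad N\eta>2\sqrt{N\Lambda}$$
for large $n$. For $t\in T$, conditions (1.1), (E1) and (A.3) give
$$P(Z_t<\epsilon_j/2\mid\mathcal F_{t-1})\ge\theta+\eta,\qquad P(Z_t\le-\epsilon_j/2\mid\mathcal F_{t-1})\le\theta-\eta.$$
If $\nu-\mu\ge\epsilon_j/2$ on $B$, then (b) yields
$$\#\{t\in T:Y_t<\nu(X_t)\}\ge\theta N+N\eta-\sqrt{N\Lambda}>\theta N+\sqrt{N\Lambda}.$$
If $\nu-\mu\le-\epsilon_j/2$ on $B$, the second inequality in (2.1) fails in the same way. Hence $\nu\notin\mathcal S_j$. $\square$

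**Proof of Corollary 2.1.** Take $\delta=L\bar n^{-\gamma}$ and $r=\max(\delta,\bar n^{-b/k})$. Both are at most one for large $n$, and
$$\bar n\,\delta^{2+d/s}r^{a-2}=\min\big\{\bar n\,\delta^{a+d/s},\ \bar n^{1+(2-a)b/k}\delta^{2+d/s}\big\}\ge L.$$
So (2.2) holds. The last assertion follows from the Borel–Cantelli lemma. $\square$

### A.3 Proofs of the lower bounds

**Proof of Lemma 3.1.** (i) If $w$ lies in no child of the cube, its density is $p_j$. Otherwise its child is marked with probability $\pi$, and if it is unmarked, the density is $q_j$. Iterating (3.1) proves the claim, since the remainder after $i$ steps has mass at most $\pi^i$.

(ii) In an alive cube of generation $j$, the part outside the children contributes $p_j$. The marked children occupy exactly a fraction $\pi$ of the remaining volume, and the unmarked children contribute $q_j$. Iterate (3.1) again, using (3.2) for the remainder.

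(iii) Define
$$\sigma(w)=\inf_{w'\in[0,1]^k}\big\{\kappa^{-\tau(w')}+|w-w'|^b\big\}.$$
This function is $b$-Hölder with constant one, and $\sigma\le\kappa^{-\tau}\le1$.

Let $\tau(w)=j<\infty$. If $\tau(w')\le j+1$, the first term in the infimum is at least $\kappa^{-j-1}$. If $\tau(w')\ge j+2$, then $w'$ lies in a child of an alive cube of generation $j+1$, and the latter cube does not contain $w$. In this case $|w-w'|\ge M^{-j-2}$. Therefore
$$\kappa^{-\tau-2}\le\sigma\le\kappa^{-\tau}.$$
The conditional density of $e_t$ is thus $vp(vz)$ or $vq(vz)$ for some $v\in[\kappa^{-2},1]$, which proves (E1) for large $L$. By (3.2), $|\{\sigma\le u\}|\ge(u/\kappa)^a$ for $0<u\le1$. All the densities used have $\theta$-quantile zero. Together with (ii), this proves the assertion for the regression.

For the autoregression, call the sequence $\{1(U_t>1)\}$ the *pattern*. If $U_t>1$, then $Y_t\notin[0,1]$, whether or not $t$ is a response time. Such times occur arbitrarily far in the past, so the pattern determines all response times. The responses depend only on non-response values and fresh randomness, since a negative lag excludes both $X_t\in Q$ and $W_t\in[0,1]^k$. This defines a stationary version satisfying (1.1).

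After $d+k+2$ consecutive times with $U_t>1$, the last $d+k+1$ values are independent and uniform on $(1,2)$, regardless of the starting state. This Doeblin condition is uniform in $\mu$ and $\omega$. It gives (D2) for large $L$.

Call a response time *eligible* if $W_t\in[0,1]^k$. Eligibility is determined by the pattern. It has probability at least $2^{-(d+k+1)}$, because it is forced by $k+1$ values of $U$ above one followed by $d$ values below one.

Given the pattern, the $X_t$ at response times and the $W_t$ at eligible times are independent and uniform on their cubes, because they involve disjoint sets of the $U_t$. This gives (E2), the bound on $G$, and the constancy of $g$ on $Q$. By (ii), $Z_t$ has density $p$ given $X_t=x\in Q$. $\square$

For the remaining proofs, fix a smooth function $0\le\phi\le1$ supported in $[-1,1]^d$, with $\phi(0)=1$. There is a constant $C_1$ such that
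$$\phi_\delta(x)=\delta\,\phi\big((x-x_0)/h\big),\qquad h=C_1\delta^{1/s},$$
belongs to $\Sigma(s,L/2)$ for all small $\delta$. Its support has volume at most $C\delta^{d/s}$.

Write $H^2$ for the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$. It is subadditive over independent observations, and it cannot decrease when more is observed. The total variation distance is at most $H$.

**Lemma A.4.** *Consider $N\le2n$ observations from the regression of Section 3, with either choice of $p$. Let $P_0$ and $P_1$ be their laws, averaged over $\omega$, for $\mu_0=-6$ and $\mu_1=-6+\phi_\delta$. Then*
$$H^2(P_0,P_1)\le Cn\,\delta^{d/s}\min\big\{\delta^a,\ \delta^2n^{(2-a)b/k}\big\}. \tag{A.4}$$

**Proof.** Call a cube of the construction *crowded* if it contains at least two of the $W_t$. In addition to the data, reveal the marks chosen by all crowded cubes. The design and these marks have the same joint law under both hypotheses. We condition on them.

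Let $C_t$ be the last cube that contains $W_t$, is alive, and has only crowded ancestors. Let $j_t$ be its generation. Both are determined by what has been revealed, and $j_t$ is almost surely finite because the $W_t$ are distinct. There are two cases.

- If $C_t$ is crowded, then $W_t$ lies in none of its marked children. The density of $Z_t$ is known and equals $p_{j_t}$ or $q_{j_t}$.
- If $C_t$ is not crowded, the density of $Z_t$ depends only on the marks chosen by $C_t$ and its descendants. These are unrevealed and affect no other observation. By Lemma 3.1(i), the conditional density of $Z_t$ is $p_{j_t}$.

The $Z_t$ are therefore conditionally independent, with densities $p_{j_t}$ or $q_{j_t}$. As $p$ and $q$ have finite Fisher information, a shift of at most $\delta$ contributes at most $C\min(1,\delta^2\kappa^{2j_t})$ to $H^2$. The shift vanishes outside the support of $\phi_\delta$, and $X_t$ is independent of $j_t$. Hence
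$$H^2(P_0,P_1)\le C\delta^{d/s}\sum_{t=1}^NE\min(1,\delta^2\kappa^{2j_t}). \tag{A.5}$$

If $j_t\ge j+1$, then $W_t$ lies in an alive, crowded cube of generation $j$. By (3.2) and independence of the $W_t$,
$$P(j_t\ge j+1)\le\kappa^{-aj}\min(1,2nM^{-kj}).$$
Put $u_j=\kappa^{-j}$ and $\rho=n^{-b/k}$. Since $nM^{-kj}=(u_j/\rho)^{k/b}$, each expectation in (A.5) is at most
$$\delta^2+C\sum_{j\ge0}\min\Big(1,\frac{\delta^2}{u_j^2}\Big)\,u_j^a\,\min\Big\{1,\Big(\frac{u_j}{\rho}\Big)^{k/b}\Big\}.$$

We bound the sum in two ways. First, drop the last factor and split the sum at $u_j=\delta$. As $0<a<2$, this gives $C\delta^a$.

Second, replace the first factor by $\delta^2/u_j^2$ and split the sum at $u_j=\rho$. We have $a-2<0$ and $a-2+k/b\ge2a-2>0$, so both parts are geometric sums, and they give $C\delta^2\rho^{a-2}$.

The term $\delta^2$ is dominated by both bounds, and (A.4) follows. $\square$

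**Proof of Theorem 2.3.** Use $\mu_0$ and $\mu_1$ from Lemma A.4. For large $L$, Lemma 3.1 places the resulting processes in the required class for every $\omega$. For the regression, (A.4) applies directly.

For the autoregression, the data are $Y_{1-d-k},\dots,Y_n$. Reveal the pattern and all non-response values. Their law depends neither on $\mu$ nor on $\omega$. Given the pattern, the eligible response times among the data form a sample as in Lemma A.4, of size at most $n+d+k\le2n$.

The other response times are independent of this sample and of each other, and have uniform covariates and innovation density $p$. Together they add at most $Cn\delta^{2+d/s}$ to $H^2$. The remaining non-response values contribute nothing. Thus (A.4) holds for the autoregression as well.

Now take $\delta=c_2n^{-\gamma}$. Whichever term gives the minimum in (1.3), the corresponding bound in (A.4) is a constant times a positive power of $c_2$. For small $c_2$, the two averaged laws therefore have total variation distance at most $1/2$.

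Since $\mu_1(x_0)-\mu_0(x_0)=\delta$, the probabilities of an error of at least $\delta/2$ under these two laws sum to at least $1/2$. One of them is at least $1/4$. Being an average over $\omega$, it is bounded by the supremum in the theorem. $\square$

**Proof of Theorem 2.4.** Let $\chi$ be smooth and supported in $[-3,3]$, with $\chi(0)=1$ and $|\chi'|\le1/2$. For $x\in Q$, put
$$R(x,y)=y+\phi_\delta(x)\,\chi\Big(\frac{y-\mu(x)}{\delta}\Big),$$
and put $R(x,y)=y$ elsewhere. Then $1/2\le\partial R/\partial y\le3/2$.

Let $\mu'(x)=R(x,\mu(x))$, which equals $\mu+\phi_\delta$ on $Q$. The events $\{Y'_t\le\mu'(X_t)\}$ and $\{Y_t\le\mu(X_t)\}$ coincide, so the new process satisfies (D1).

The two responses can differ only if $X_t\in Q$ lies in the support of $\phi_\delta$ and $|Z_t|\le3\delta$. By the density bounds, this has probability at most $C\delta^{1+d/s}$. For $\delta=c\,n^{-s/(s+d)}$ with small $c$, the two samples therefore coincide with probability at least $1/2$. On that event, any estimate misses one of $\mu(x_0)$ and $\mu'(x_0)$ by at least $\delta/2$. $\square$
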